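# A Pisot–Salem Dichotomy for Scheduling Energy Resources with Discrete Power Levels

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks when a device with discrete power levels and leaky dynamics can be convexified exactly at polynomial cost. We fix a device with equally spaced power levels that retains an algebraic fraction $a$ of its state per timeslot. If $1/a$ is a Pisot number, a Salem number, or 1, then scheduling is polynomial and the convex hull of the feasible schedules has a linear formulation of polynomial size. For every other algebraic $a$, once the number of levels reaches an explicit constant, feasibility is NP-hard under Turing reductions. Unconditionally, the hull over $T$ timeslots can then require $2^{T^{\Omega(1)}}$ inequalities, even with auxiliary variables. The hard cases include every on/off device whose half-life is an integer number $k\ge2$ of timeslots.

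## I. Introduction

Air conditioners, heat pumps and batteries often operate at finitely many power levels while keeping a temperature or charge within bounds. Zhou, Dall'Anese and Chen [1] coordinate such devices by convexifying the power levels of each timeslot and rounding the relaxed solution at random. Their Remark 2 observes that the relaxed set differs from the convex hull of the feasible schedules, and that other convexifications may have other costs. The difference matters because a trajectory outside the hull is not the mean of any random feasible schedule.

We ask: *for which devices is the true hull affordable?* The device is fixed, and only the horizon, state bounds and prices vary.

The answer is arithmetic, and it is not monotone in the leakage. An on/off device is tractable at retention $0.618\ldots$, hard at $0.707\ldots$, tractable at $0.754\ldots$, and hard at $0.793\ldots$.

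The main difficulty is that a fixed device offers no coefficients in which to write a hard instance: its weights are always $1,a,a^2,\ldots$. We create arbitrary weights from blocks of timeslots, modulo what the final timeslots can cancel. The positions where this fails lie in disjoint triangles of one orientation, and such triangles always leave enough of the plane uncovered.

### A. Related Work

*a) Devices with dynamics:* A lossless on/off boiler can be scheduled in almost linear time [2]. Work on leaky thermostatic loads commonly uses continuous power [3]. For continuous storage with conversion losses, Morales [4] studies the hull and notes that a known network formulation can grow exponentially under self-discharge. Our lower bound, for discrete devices, covers all linear formulations.

*b) Knapsacks and discounted sums:* Superincreasing knapsacks have small hulls [5]. Superpolynomial lower bounds for knapsack polytopes [6], and hardness of discounted sums with interval targets [7], use weights designed for the instance. To our knowledge, neither kind of lower bound was known for one fixed device of the type considered here.

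*c) Non-integer bases:* Normalization by finite automata over every alphabet characterizes Pisot bases [8]. Our dichotomy is an analogue for polynomial time, in which Salem bases are also tractable. We use Garsia's separation argument [9] and Pisot's recurrence argument (see [10]). The latter gives logarithmically many exponents at which a geometric sequence stays away from the integers [11], whereas our reduction needs polynomially many. We obtain them from a finitary variant of Eggleston's theorem on triangle packings [12], proved in the Appendix.

Section II gives the model. Sections III and IV prove the two sides of the dichotomy, Section V gives examples, and Section VI concludes.

## II. System Model and Problem Formulation

### A. Device Model

Fix a real algebraic number $a\in(0,1]$ of degree $d$ and an integer $m\ge1$. The device obeys

$$x_0=0,\qquad x_t=ax_{t-1}+u_t,\qquad u_t\in\{0,\ldots,m\}.$$

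Given rational bounds $\ell_t\le h_t$, its feasible set is

$$\mathcal Z=\{u\in\{0,\ldots,m\}^T:\ \ell_t\le x_t\le h_t,\ t=1,\ldots,T\}.$$

For $m=1$ this is the HVAC model of [1], with $a=1-\zeta_1$, after rescaling and absorbing the initial and ambient temperatures into the bounds. A timeslot is *free* if its bounds are $[0,mT]$, which never bind.

### B. Problem Formulation

The *scheduling problem* is to minimize a rational linear cost over $\mathcal Z$, or report that $\mathcal Z$ is empty. The *extension complexity* $\mathrm{xc}(P)$ of a polytope $P$ is the least number of facets of a polytope that maps affinely onto $P$. Let $\mathrm{xc}_{a,m}(T)$ be the maximum of $\mathrm{xc}(\operatorname{conv}\mathcal Z)$ over all bounds with horizon $T$.

Call $a$ **tame** if $1/a$ is an algebraic integer whose other conjugates have modulus at most 1. Equivalently, $1/a$ is a Pisot number, a Salem number, or 1.

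Arithmetic and comparisons in the fixed field $K=\mathbb Q(a)$ take polynomial time.

## III. Exact Convexification of Tame Devices

**Theorem 1.** *If $a$ is tame, scheduling takes time polynomial in $m$ and the input size, and $\mathrm{xc}_{a,m}(T)=O(m^{d+1}T^{d+2})$.*

*Proof.* Put $\beta=1/a$. We may assume $[\ell_t,h_t]\subseteq[0,mT]$. Define breakpoints by $B_T=\{\ell_T,h_T\}$ and

$$B_t=\{\ell_t,h_t\}\cup\big(\{\beta(y-u):y\in B_{t+1},\ u=0,\ldots,m\}\cap[\ell_t,h_t]\big).$$

Every element of $B_t$ has the form $\beta^{s-t}b-\sum_{j=1}^{s-t}u_j\beta^j$, with $s\ge t$ and $b\in\{\ell_s,h_s\}$. Two distinct elements with the same $(s,b)$ differ by an algebraic integer whose other $d-1$ embeddings have modulus at most $mT$. Its norm is a nonzero integer, so the elements are at least $(mT)^{1-d}$ apart. Hence $|B_t|\le2T((mT)^d+1)$.

The *cells* at time $t$ are the points of $B_t$ and the open intervals between consecutive points. The only cell at time 0 is $\{0\}$. By construction, each map $x\mapsto ax+u$ sends a cell into a single cell of the next time, or entirely outside the next bounds.

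We obtain a layered graph with $O(m^{d+1}T^{d+2})$ arcs labelled by power levels, whose full paths correspond exactly to $\mathcal Z$. A shortest path solves the scheduling problem. The unit-flow polytope is the hull of these paths, so it maps linearly onto $\operatorname{conv}\mathcal Z$. ∎

**Remark 1.** Choosing outgoing arcs in proportion to their flow rounds any point of $\operatorname{conv}\mathcal Z$ without bias and without violating a state bound.

## IV. Hardness for the Remaining Retention Factors

Write $\|F\|_1$ for the sum of the absolute values of the coefficients of a polynomial $F$.

**Assumption 1.** The factor $a$ is not tame, and at least one of the following holds:

- (a) $F(a)=0$ for some nonzero $F\in\mathbb Z[X]$ with $\|F\|_1\le m+2$.
- (b) $a=q/p$ for positive integers $p,q$, and $m\ge p-1$.

Condition (a) holds for all large $m$. We impose Assumption 1 throughout this section. Constants depend only on $(a,m)$, and $n$ is a sufficiently large integer.

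### A. Arithmetic of Reachable States

We count each of the $d$ embeddings $\sigma:K\to\mathbb C$ as an archimedean place, with $|y|_\sigma=|\sigma y|$. Finite places are normalized so that $\prod_v|y|_v=1$ for $y\ne0$. Let $v_0$ be the identity embedding. Divide the other places into $V_+,V_-,V_0$ according as $|a|_v$ is greater than, less than, or equal to 1.

The sets $V_\pm$ are finite, and $V_-$ is nonempty because $a$ is not tame. The product formula therefore gives

$$M:=\prod_{v\in V_+}|a|_v>1/a. \tag{1}$$

Put $\rho_{v_0}(g)=M^{-g}$, and $\rho_v(g)=\max(1,|a|_v)^g$ for $v\ne v_0$. Then $\prod_v\rho_v(g)=1$.

Let $\Lambda_g$ be the set of sums $\sum_{k=0}^{g-1}c_ka^k$ with integer $c_k$. Let $\Lambda_g(A)$ and $S_g$ be the subsets obtained with $|c_k|\le A$ and $0\le c_k\le m$, respectively. Thus $S_g$ is what the last $g$ timeslots can add to $x_T$.

For $y\in\Lambda_g(A)$, we have $|y|_v\le\rho_v(g)$ at finite places and $|y|_v\le gA\rho_v(g)$ at archimedean $v\ne v_0$. Hence

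$$0\ne y\in\Lambda_g(A)\quad\Longrightarrow\quad |y|\ge(gA)^{1-d}M^{-g}. \tag{2}$$

**Lemma 1.** *For $g\ge2$ and $A\ge1$, one can compute in time $(gA)^{O(1)}$ a list $E\subseteq\Lambda_g((gA)^{O(1)})$ such that $\Lambda_g(A)\subseteq S_g+E$.*

*Proof.* Let $P\in\mathbb Z[X]$ have degree below $g$ and coefficients bounded by $A$.

In case (a), let $D=\deg F$. Let $F_+$ and $-F_-$ be the sums of the positive and negative coefficients of $F$. Both are nonzero, since $F$ has a positive root. Expand $P/F=\sum_{k\in\mathbb Z}Q_kX^k$ in a thin annulus just outside the unit circle. The $Q_k$ are real, and the partial fraction expansion of $1/F$ gives $Q_k=O(Ag^{D+1})$ for $0\le k<g$. The integer polynomial

$$\tilde P=P-F\sum_{k=0}^{g-1-D}\lfloor Q_k\rfloor X^k$$

has degree below $g$ and satisfies $\tilde P(a)=P(a)$. For $D\le k<g-D$,

$$\tilde P_k=\sum_jF_j\,(Q_{k-j}-\lfloor Q_{k-j}\rfloor)\in(-F_-,F_+),$$

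so $\tilde P_k+F_--1\in\{0,\ldots,m\}$. The remaining coefficients, at most $2D$ in number, are $O(Ag^{D+1})$. Let $E$ list the values at $a$ of all polynomials with middle coefficients $1-F_-$ and remaining integer coefficients in this range.

In case (b), process $k=g-1,\ldots,1$. Write the current coefficient of $X^k$ as $pj+u$ with $0\le u<p$, replace it by $u$, and add $qj$ to the coefficient of $X^{k-1}$. This preserves the value at $a$. Coefficients stay $O(A)$ because $q<p$, so a list of $O(A)$ integers serves as $E$. ∎

### B. Resonances

For $g\ge d$, the trace dual of $\Lambda_g$ is

$$\Lambda_g^*=\{\xi\in K:\operatorname{Tr}(\xi a^k)\in\mathbb Z,\ 0\le k<g\}.$$

Since $\Lambda_d^*$ is finitely generated, there are constants $C_v\ge1$, almost all equal to 1, such that $|y|_v\max(1,|a|_v)^d\le C_v$ for finite $v$ and $y\in\Lambda_d^*$. Applying this to $\xi$ and $\xi a^{g-d}$ gives

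$$\rho_v(g)|\xi|_v\le C_v\qquad(\xi\in\Lambda_g^*,\ v\text{ finite}). \tag{3}$$

Let $\Xi_g$ consist of the nonzero $\xi\in\Lambda_g^*$ with $\rho_\sigma(g)|\sigma\xi|\le2^{6n}$ for every embedding $\sigma$. By (3) and the product formula, the nonzero vectors $(\rho_\sigma(g)\sigma\xi)_\sigma$, $\xi\in\Lambda_g^*$, have length bounded below by a constant. A volume comparison gives

$$|\Xi_g|=O(2^{6dn}). \tag{4}$$

Let $f\in\mathbb Z[X]$ be the minimal polynomial of $a$, and put $\eta=1/\|f\|_1$ and $L=n^2$. An integer pair $(g,r)$ with $g\ge d$ is **resonant** if some $\xi\in\Xi_g$ satisfies

$$\operatorname{dist}(\xi a^s,\mathbb Z)<\eta\quad\text{for all integers }s\in[r-2L,r+2L].$$

Put $H=2^{7dn}$ and $\mathcal K=\{\kappa\in K:\prod_{v\in V_0}\max(1,|\kappa|_v)\le H\}$. For $\kappa\in\mathcal K$, let $\Delta_\kappa$ be the set of $(g,r)\in\mathbb R^2$ satisfying

$$|\kappa|_v<\rho_v(g)|a|_v^{-r}\quad(v\in V_+\cup V_-),\qquad |1-\kappa|<H^{-3}M^{-g}a^{-r}. \tag{5}$$

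**Lemma 2.** *The sets $\Delta_\kappa$ are pairwise disjoint. If $(g,r)$ is resonant, one of them contains the square $(g,r)+[0,1]^2$.*

*Proof.* Suppose distinct $\kappa,\kappa'\in\mathcal K$ satisfy (5) at the same point. Bounding their difference at each place gives the contradiction

$$1=\prod_v|\kappa-\kappa'|_v\le2^dH^2H^{-3}\prod_v\rho_v(g)|a|_v^{-r}=2^d/H<1.$$

Now let $\xi$ witness a resonance. On its window write $\xi a^s=k_s+\omega_s$, with $k_s\in\mathbb Z$ and $|\omega_s|<\eta$. The integer $\sum_jf_jk_{s+j}=-\sum_jf_j\omega_{s+j}$ has modulus below 1, so it vanishes.

The trace form is nondegenerate, so some $\gamma\in K$ satisfies $k_s=\operatorname{Tr}(\gamma a^s)$ at $d$ consecutive indices. The recurrence extends this to the whole window. Therefore

$$\omega_{s+j}=(\xi-\gamma)a^s\,a^j-\sum_{\sigma\ne v_0}\sigma(\gamma a^s)(\sigma a)^j\qquad(0\le j<d).$$

Inverting this Vandermonde system shows that, for $|s-r|\le L$, the numbers $|(\xi-\gamma)a^s|$ and $|\sigma(\gamma a^s)|$ are bounded by constants $C_{v_0},C_\sigma\ge1$. Also $\gamma a^s\in\Lambda_d^*$, so $|\gamma a^s|_v\le C_v$ at finite places.

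Put $\kappa=\gamma/\xi$, $y_v=\rho_v(g)|\xi|_v$ and $\lambda_v=C_v\max(1,1/y_v)$. Since $\prod_vy_v=1$, (3) gives

$$\prod_v\lambda_v=\prod_vC_v\max(1,y_v)=O(2^{6dn}),$$

which is at most $H$. For $|s-r|\le L$ we have

$$|\kappa|_v\le\lambda_v\rho_v(g)|a|_v^{-s}\quad(v\ne v_0),\qquad |1-\kappa|\le\lambda_{v_0}M^{-g}a^{-s}.$$

The bounds on $V_0$ show that $\kappa\in\mathcal K$. Take $s=r+L$ on $V_+$, and $s=r-L$ on $V_-\cup\{v_0\}$. Each bound then improves on its value at $s=r$ by a factor $2^{-\Omega(n^2)}$. This outweighs both $H^4$ and the bounded change in (5) across a unit square. ∎

Let $\Pi=\{y\in\mathbb R^3:y_1+y_2+y_3=0\}$, with the maximum norm. A *triangle* is a set $\{y\in\Pi:y_i>\alpha_i,\ i=1,2,3\}$, where $\alpha_i\in[-\infty,\infty)$. The next lemma is proved in the Appendix.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $R$ be the complement in $\Pi$ of a union of pairwise disjoint triangles. For every $P\in R$ and $N\ge1$, there are at least $c_0N^{1+c_0}$ points of $R$ within distance $N$ of $P$, at mutual distances at least 1.*

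### C. Blocks with Prescribed Weights

A *layout* is an integer $g\ge\max(d,2)$ together with integer intervals $I_1,\ldots,I_n$ such that

$$g+n\le\min I_1,\qquad \max I_i+n\le\min I_{i+1},\qquad \max I_n\le n^{C_1}.$$

The constant $C_1$ is fixed by the next proposition. A binary word $b$ on an interval is extended by zero, and $b(a)=\sum_sb_sa^s$.

**Proposition 1.** *For a suitable constant $C_1$ and all large $n$, some layout has the following property. For every $i$ and $\tau\in[0,1]$, there are $J\in\Lambda_g(C_1)$ and $b\in\{0,1\}^{I_i}$, vanishing on the $n$ smallest elements of $I_i$, such that*

$$|b(a)+J-\tau|\le2^{-5n}M^{-g}. \tag{6}$$

*Proof. Step 1: choosing the layout.* By (1), the linear map

$$(g,r)\mapsto\big(r\ln(Ma),\ (g-r)\ln M,\ r\ln(1/a)-g\ln M\big)$$

is an isomorphism onto $\Pi$, independent of $n$. It sends each $\Delta_\kappa$ to a triangle: the conditions at $V_-$, $V_+$ and $v_0$ bound the respective coordinates from below. This is where non-tameness is essential.

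We have $\Delta_1=\{0<r<g\}$, so its boundary point $(N,N)$ lies in no $\Delta_\kappa$. Lemma 3 gives $\Omega(N^{1+c_0})$ uncovered points in $[N/2,2N]^2$, with boundedly many in each unit square. They all satisfy $r\ge g$. By Lemma 2, rounding their coordinates down gives nonresonant pairs. Thus some single $g$ has $\Omega(N^{c_0})$ nonresonant values $r\in[g,2N]$.

Take $N=n^{6/c_0}$. Select $n^3$ of these values, all at least $g+5L$ and mutually at least $5L$ apart. Divide their windows $[r-2L,r+2L]$ into $n$ consecutive groups of $n^2$. Let $I_i$ be the interval spanned by group $i$, extended downward by $n$. This is a layout for a suitable $C_1$.

*Step 2: hitting the target.* Choose the bits of $b$ independently and uniformly on the windows of group $i$, and set the others to zero. For each $\xi\in\Xi_g$, every window contains an $s$ with $\operatorname{dist}(\xi a^s,\mathbb Z)\ge\eta$. Consequently,

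$$\big|\mathbb E\exp(2\pi\mathrm i\,\xi b(a))\big|\le(\cos\pi\eta)^{n^2}. \tag{7}$$

Work in $K\otimes\mathbb R\subseteq\mathbb C^d$ with the pairing $\sum_\sigma y_\sigma y'_\sigma$. The lattice $\Gamma=\{(\sigma J/\rho_\sigma(g))_\sigma:J\in\Lambda_g\}$ has dual vectors $\xi^*=(\rho_\sigma(g)\sigma\xi)_\sigma$, for $\xi\in\Lambda_g^*$.

Fix a real Schwartz function $\psi$ that is nonpositive outside the unit ball, has positive integral, and has compactly supported Fourier transform. One can take $(1-|y|^2)\phi(y/\delta)^2$, where $\phi\neq0$ is real and Schwartz with compact Fourier support, and $\delta$ is small.

Let $y$ have coordinate $M^g(b(a)-\tau)$ at $v_0$ and zero elsewhere. By Poisson summation, $\sum_{z\in\Gamma}\psi(2^{5n}(y+z))$ is a positive multiple, independent of $b$, of

$$\hat\psi(0)+\sum_{\xi\in\Xi_g}\hat\psi(2^{-5n}\xi^*)\exp\big(2\pi\mathrm i\,\xi(b(a)-\tau)\big).$$

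By (4) and (7), the expectation is positive. Hence some $b$ and $J\in\Lambda_g$ satisfy (6), with $|\sigma J|\le\rho_\sigma(g)$ for $\sigma\ne v_0$. Also $|J|=O(1)$ by (6).

*Step 3: bounding the coefficients.* Let $G_\sigma$ be the Lagrange basis polynomials for the nodes $\sigma a$. Put $k_\sigma=g-d$ if $|\sigma a|>1$, and $k_\sigma=0$ otherwise. Then

$$G=\sum_\sigma\sigma(J)\,G_\sigma(X)\,(X/\sigma a)^{k_\sigma}$$

is real, has degree below $g$ and bounded coefficients, and satisfies $G(\sigma a)=\sigma J$. Write $J=P(a)$ with $P\in\mathbb Z[X]$ of degree below $g$. Then $P-G=fQ$ for a real polynomial $Q$. Round the coefficients of $Q$ to obtain $\tilde Q\in\mathbb Z[X]$. The integer polynomial $P-f\tilde Q=G+f(Q-\tilde Q)$ represents $J$ and has bounded coefficients. ∎

### D. Embedding Subset Sum

The *spread* of a set of schedules at a timeslot is the difference between its largest and smallest states there.

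**Lemma 4.** *Let $\mathcal U$ be a set of $2^k$ schedules on an initial part of the horizon. Suppose its spread is below 2 at $k$ timeslots and below 1 at all others. Then suitable rational bounds on that part admit exactly $\mathcal U$. If the schedules are a given affine function of $k$ bits, the bounds can be computed in polynomial time.*

*Proof.* Round the extreme states outward, preserving the strict inequalities on the spread. A feasible prefix then has at most two continuations at the $k$ special timeslots, and at most one elsewhere. So at most $2^k$ schedules are feasible, and they include $\mathcal U$. In the affine case the extreme states are explicit elements of $K$ of polynomial size, so polynomially many bits suffice for rounding. ∎

Given $g$, fix a rational $\theta$ of polynomial size with $2^{-3n-1}\le\theta M^g\le2^{-3n}$. A binary word $b$ is a **code** for a weight $w\in\{1,\ldots,2^n\}$ if

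$$|(1-a)b(a)+J-w\theta|\le2^{-n}\theta\quad\text{for some }J\in\Lambda_{g+1}(n^{C_2}), \tag{8}$$

where $C_2$ is a sufficiently large constant. Apply Proposition 1 with $\tau=w\theta/(1-a)$ and multiply (6) by $1-a$. This shows that its layout has a code for every weight on every interval.

**Proposition 2.** *Suppose we are given a layout, codes $b^i\in\{0,1\}^{I_i}$ for weights $w_i$, an integer $0\le W\le n2^n$, and $T\ge n^{C_1}+2$. In polynomial time one can construct $n^{O(1)}$ feasible sets $\mathcal Z_e$ of horizon $T$, and an affine map $\Phi$, such that*

$$\bigcup_e\Phi(\mathcal Z_e)=\{z\in\{0,1\}^n:w^\top z=W\}.$$

*Proof.* Give timeslot $T-s$ the *age* $s$, and write $u[s]=u_{T-s}$. Then $x_T=\sum_su[s]a^s$.

*Step 1: one binary choice per block.* No code is zero, since otherwise (8) would give $0<|J|\le(2^n+1)\theta$, contradicting (2). Put $\varepsilon^i_s=b^i_s-b^i_{s-1}$. Its nonzero entries, called *pulses*, alternate in sign. For $z\in\{0,1\}^n$ and ages $s>g$, define

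$$u^z[s]=\sum_i\big(\max(0,-\varepsilon^i_s)+z_i\varepsilon^i_s\big)\in\{0,1\}.$$

These $2^n$ schedules are distinct. Indeed, at the chronologically first pulse of block $i$ we have $u^z[s]=1-z_i$, and this defines $\Phi$.

We check the spreads in chronological order. From the first pulse of a block until the next block begins, let $\delta$ be the absolute state response to that block's pulses. Let $o$ be the sum of the absolute responses to the earlier blocks. The spread is $\delta+o$.

At the first pulse, $\delta=1$. Inductively, the earlier blocks had spread below 1 and have since decayed for at least $n-1$ steps, so $o\le a^{n-1}<1-a$. Thus the spread is below 2, and

$$o<\delta,\qquad a(\delta+o)<1. \tag{9}$$

Without a pulse, the next pair $(\delta,o)$ is $(a\delta,ao)$. With a pulse it is $(1-a\delta,ao)$, because the response has the sign of the latest pulse and the signs alternate. In both cases (9) persists and the new spread is below 1.

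Lemma 4 therefore gives bounds that admit exactly the prefixes $u^z$.

*Step 2: the equation.* Let $J_i$ witness (8) for $b^i$. By Lemma 1, compute $E$ with $\Lambda_{g+1}(n^{C_2+1})\subseteq S_{g+1}+E$. Let $\bar x$ be the contribution of $u^0$ to $x_T$.

For $e\in E$, define $\mathcal Z_e$ by the bounds of Step 1, with ages $1,\ldots,g$ free. Choose rational terminal bounds on either side of $\bar x+W\theta-e$, at distances between $\theta/4$ and $\theta/2$.

If the last $g+1$ timeslots contribute $y\in S_{g+1}$, then (8) gives

$$x_T-(\bar x+W\theta-e)=\theta(w^\top z-W)+Y+\omega,$$

where $Y=y+e-\sum_iz_iJ_i$ and $|\omega|\le n2^{-n}\theta<\theta/4$.

If $w^\top z=W$, some choice of $e$ and $y$ makes $Y=0$, and the schedule is feasible.

Conversely, feasibility implies $|\theta(w^\top z-W)+Y|<\theta$. Hence $|Y|\le(n2^n+1)\theta\le2^{-n}M^{-g}$. Since $Y\in\Lambda_{g+1}(n^{O(1)})$, (2) forces $Y=0$. Then $|w^\top z-W|<1$, so $w^\top z=W$. ∎

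### E. Complexity Analysis

**Theorem 2.** *Under Assumption 1:*

1. *There is $c>0$ such that $\mathrm{xc}_{a,m}(T)\ge2^{T^c}$ for all large $T$.*
2. *Deciding whether $\mathcal Z\ne\emptyset$ is NP-complete under polynomial-time Turing reductions.*

*Proof of 1.* We use two published results. The correlation polytope $\operatorname{conv}\{yy^\top:y\in\{0,1\}^k\}$ has extension complexity at least $1.5^k$ [13]. The hull of a union of polytopes $P_e$ has extension complexity at most $\sum_e(\mathrm{xc}(P_e)+1)$ [14].

Introduce binary variables $\bar y_i$, and four binary variables for each pair $i<j$, subject to

$$p_{ij}^{00}+p_{ij}^{01}+p_{ij}^{10}+p_{ij}^{11}=1,\quad p_{ij}^{10}+p_{ij}^{11}+\bar y_i=1,\quad p_{ij}^{01}+p_{ij}^{11}+\bar y_j=1.$$

Each $y=\mathbf 1-\bar y$ extends to a unique solution, and $p_{ij}^{11}=y_iy_j$. Multiply the equations by successive powers of 5 and add them. Each left side lies in $\{0,\ldots,4\}$, so this gives one equivalent equation $w^\top z=W$. Pad it to $n=4k^2$ variables with weights $W+1$. All weights lie in $[1,2^n]$.

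By Propositions 1 and 2, the hull of $\bigcup_e\mathcal Z_e$ maps onto the correlation polytope. Hence some $\operatorname{conv}\mathcal Z_e$ has extension complexity at least $1.5^k/n^{O(1)}-1$. Take the largest $k$ with $n^{C_1}+2\le T$.

*Proof of 2.* A schedule certifies feasibility. For hardness, pad a Subset Sum instance so that it has $n$ weights in $[1,2^n]$. By Proposition 2, it suffices to find a layout and codes. We find them using the feasibility oracle itself.

The oracle can produce a feasible schedule: fix $u_1,u_2,\ldots$ in turn, by intersecting the state bounds with intervals shorter than 1.

For each possible $g$, interval $I\subseteq[g+n,n^{C_1}]$ and input weight $w$, run the following search. Terminal bounds are rational, at distances between $2^{-n-1}\theta$ and $2^{-n}\theta$ on either side of the stated center.

- **Case $m=1$.** Take $E$ from Lemma 1 for $\Lambda_g(C_1)$, and use horizon $\max I+1$. Leave free the ages in $I$ and the ages $1,\ldots,g-1$. At the ages in between, impose bounds $[0,1/2]$, which force zero power. For each $e\in E$, try the center $w\theta/(1-a)-e$. Read $b$ from the ages in $I$.

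- **Case $m\ge2$.** Take $E$ for $\Lambda_{g+1}(2C_1)$, and use horizon $\max I+2$. Consider the prefixes $u[s]=1+b_s-b_{s-1}$ at ages $s>g$, for $b\in\{0,1\}^I$. Relative to $b=0$, the state at age $s$ changes by
$$-b_{s-1}+(1-a)\sum_{k\ge s}b_ka^{k-s}.$$
The spread is below 2 when $s-1\in I$ and below 1 otherwise, so Lemma 4 enforces exactly these prefixes. Leave ages $1,\ldots,g$ free. For each $e\in E$, try the center $\bar x+w\theta-e$, where $\bar x$ is the contribution of the prefix with $b=0$.

Every schedule found yields a word satisfying (8), provided $C_2$ is large enough for the lists $E$. For $m=1$, this follows after multiplying the terminal inequality by $1-a$.

The search succeeds on every interval of the layout in Proposition 1. For $m=1$, the $n$ trailing zeros keep the intermediate states below $a^n/(1-a)\le1/2$.

Finally, for each $g$, choose successful intervals for $w_1,\ldots,w_n$ greedily, always taking the smallest right endpoint allowed by the spacing conditions. This finds a layout for at least one $g$. The whole procedure takes polynomial time with the oracle. ∎

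**Corollary 1.** *For algebraic $a\in(0,1]$, $\mathrm{xc}_{a,m}(T)$ is polynomially bounded for every fixed $m$ if and only if $1/a$ is a Pisot number, a Salem number, or 1. If $\mathrm P\ne\mathrm{NP}$, the same condition characterizes polynomial-time scheduling for every fixed $m$.*

**Remark 2.** The hard instances use time-varying bounds and an exponentially narrow terminal interval. High precision is unavoidable. For fixed $a<1$, rounding states to a grid of mesh $(1-a)\epsilon$ gives a graph of size polynomial in $T$ and $1/\epsilon$. Its paths include all feasible schedules and violate the bounds by at most $\epsilon$. Theorem 2 shows that such a tolerance cannot in general be removed at polynomial cost.

## V. Examples

*On/off devices:* For $a=2^{-1/k}$, the polynomial $2X^k-1$ satisfies Assumption 1(a) with $m=1$. All conjugates of $1/a$ have modulus $2^{1/k}$, so $a$ is not tame when $k\ge2$. The two behaviors therefore interlace:

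| $a$ (rounded) | $1/a$ | On/off scheduling and hull |
|---|---|---|
| 0.618 | golden ratio (Pisot) | polynomial |
| 0.707 | $2^{1/2}$ | hard |
| 0.755 | real root of $X^3-X-1$ (Pisot) | polynomial |
| 0.794 | $2^{1/3}$ | hard |
| 0.850 | Lehmer's number (Salem) | polynomial |
| 0.906 | $2^{1/7}$ | hard |
| 1 | 1 | polynomial |

More generally, an on/off device is hard for every non-tame solution of $a^j+a^k=1$ with positive integers $j,k$.

*Rational retention:* A reduced fraction $a=q/p$ is tame exactly when $q=1$. Otherwise $p$ power levels suffice for hardness. For the value $a=0.9$ used in the simulations of [1], ten levels suffice.

## VI. Conclusion

We have determined the algebraic retention factors for which a discrete device can be convexified exactly at polynomial cost, whatever its number of power levels. They are 1 and the reciprocals of the Pisot and Salem numbers. For every other algebraic factor, one fixed device is already hard, without any network constraint.

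Transcendental factors remain unclassified. So do non-tame factors with fewer levels than Assumption 1 requires, including the on/off device with $a=0.9$. The exponent $c$ obtained in Theorem 2 is very small, and we have not optimized it.

## References

[1] X. Zhou, E. Dall'Anese and L. Chen, "Online stochastic optimization of networked distributed energy resources," arXiv:1711.09953.

[2] J. Fink and J. L. Hurink, "A greedy algorithm for local heating problem," manuscript.

[3] L. Zhao, W. Zhang, H. Hao and K. Kalsi, "A geometric approach to aggregate flexibility modeling of thermostatically controlled loads," arXiv:1608.04422.

[4] J. M. Morales, "The polyhedral structure of energy storage operations: Convex hull and valid inequalities," arXiv:2506.21470.

[5] A. Gupte, "Convex hulls of superincreasing knapsacks and lexicographic orderings," arXiv:1503.03742.

[6] S. Pokutta and M. Van Vyve, "A note on the extension complexity of the knapsack polytope," *Oper. Res. Lett.*, vol. 41, 2013.

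[7] P. Hunter and J.-F. Raskin, "Quantitative games with interval objectives," arXiv:1404.4856.

[8] D. Berend and C. Frougny, "Computability by finite automata and Pisot bases," *Math. Systems Theory*, vol. 27, 1994.

[9] A. M. Garsia, "Arithmetic properties of Bernoulli convolutions," *Trans. Amer. Math. Soc.*, vol. 102, 1962.

[10] R. Salem, *Algebraic Numbers and Fourier Analysis*. Heath, 1963.

[11] A. I. Bufetov and B. Solomyak, "On the modulus of continuity for spectral measures in substitution dynamics," *Adv. Math.*, vol. 260, 2014.

[12] H. G. Eggleston, "On closest packing by equilateral triangles," *Proc. Cambridge Philos. Soc.*, vol. 49, 1953.

[13] V. Kaibel and S. Weltge, "A short proof that the extension complexity of the correlation polytope grows exponentially," *Discrete Comput. Geom.*, vol. 53, 2015.

[14] E. Balas, "Disjunctive programming: Properties of the convex hull of feasible points," *Discrete Appl. Math.*, vol. 89, 1998.

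## Appendix: Proof of Lemma 3

The triangles are open and disjoint. Hence their boundaries lie in $R$, and any segment missing $R$ lies in one triangle. Also, a triangle containing two points contains every point of $\Pi$ that dominates their coordinatewise minimum. Call a set *$\delta$-separated* if its mutual distances are at least $\delta$.

### A. Gain at One Scale

Fix an integer $w$ with $\ln w\ge640$, and put $k=20w$. We claim that every $P\in R$ has $16k$ points of $R$ within distance $2k$ that form a 1-separated set.

Translate $P$ to 0 and suppose otherwise. The segments

$$\{(j,-s,s-j):0\le s\le k\},\qquad j=1,\ldots,k,$$

lie within distance $k$ of 0 and are mutually at least 1 apart. On one of them, a maximal 1-separated subset of $R$ has at most 15 points. The part of $R$ on that segment is then covered by 15 intervals of length 2. Since $(k-30)/16>w$, a subsegment of length $w$ misses $R$.

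This subsegment lies in a triangle, whose sides therefore have length at least $w$, possibly infinite. The triangle does not contain 0, so it has a boundary point within distance $k$ of 0. After permuting coordinates, $R$ thus contains a segment

$$\{z+(0,s,-s):0\le s\le w\}$$

within distance $k+w$ of 0.

For $y$ on this segment and $h\in\{1,\ldots,w\}$, the segment from $y+(-h,h,0)$ to $y+(-h,0,h)$ meets $R$. Otherwise it would lie in a triangle, which would also contain $y$.

For each $h$, use $s=0,2h,4h,\ldots\le w$. The resulting segments are mutually at least 1 apart and lie within distance $2k$ of 0. Their number is at least

$$\sum_{h=1}^w\frac{w}{2h}\ge\frac w2\ln w\ge16k,$$

a contradiction.

### B. Iteration

Put $Q=8k$. By scaling, every point of $R$ has a $\delta$-separated set of $2Q$ points of $R$ within distance $Q\delta/4$. Starting from $P$, replace every point by such a set, successively for $\delta=Q^{j-1},\ldots,Q,1$.

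At each step the parents are $Q\delta$-separated, so children of different parents are at least $Q\delta/2\ge\delta$ apart. We obtain $(2Q)^j$ points that are 1-separated and lie within distance $Q^j$ of $P$. Taking $j=\lfloor\log_QN\rfloor$ gives at least $N^{1+\log_Q2}/(2Q)$ points. The lemma follows with $c_0=\min\{\log_Q2,\,1/(2Q)\}$. ∎
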